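# Phase transition of Spearman correlation matrices and estimation of the number of factors under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Li and Yao gave a phase transition for the Spearman correlation matrix of a high-dimensional factor model whose factors and errors are scale mixtures of normals. We extend it to all factors of finite variance and all errors with a square-integrable density. Under mild regularity, we show that it holds if and only if the factors satisfy $t^2\mathbb P(\|f\|>t)\to0$. With heavier tails every leading eigenvalue can diverge, and their estimator of the number of factors can be inconsistent. We then construct a trimmed Spearman matrix whose phase transition needs no moment, symmetry or density condition on either factors or errors. It gives a strongly consistent estimator of the number of significant factors whenever no factor is exactly critical.

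## 1 Introduction

A factor model explains the joint movement of many variables by a few latent ones, and using it requires knowing how many there are. We consider

$$y_i=Bf_i+\Psi e_i,\qquad i\in[n]=\{1,\dots,n\}.\tag{1}$$

Here $y_i\in\mathbb R^p$ is observed, $f_i\in\mathbb R^K$ contains the factors, $e_i$ contains the errors, and $\Psi$ is diagonal. The loadings are weak, in the sense that $B^\top B$ stays bounded. Our aim is to count the factors without knowing anything about the distributions of $f_i$ and $e_i$.

Classical estimators use either information criteria (Bai and Ng, 2002) or eigenvalues of covariance and correlation matrices (Onatski, 2010; Fan et al., 2022). They need finite moments. Yu et al. (2019) and Cen et al. (2026) avoid moment conditions, but their consistency theorems concern jointly elliptical data with strong loadings. The rank-based parallel analysis of Jha (2026) assumes absolutely continuous errors of unit variance.

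The closest work is Qiu, Li and Yao (2025), cited below as QLY. For scale mixtures of normals, they give a phase transition of the type of Baik et al. (2005) for the Spearman matrix, and they build a ratio estimator on it. The constant that measures signal strength in their analysis is finite only if the factors have finite variance. A simple example shows that this matters. With one Cauchy factor and normal errors, all their assumptions can hold while their estimator overestimates with probability tending to one (Example 3.2).

Other work on Spearman matrices treats limiting spectral distributions (Bai and Zhou, 2008; Wu and Wang, 2022; Bouchaud et al., 2026) and linear spectral statistics (Bao et al., 2015). We borrow the idea of linearizing a transformed spiked matrix from work on fixed entrywise transformations (Perry et al., 2018; Feldman, 2023). In that setting, nonlinear terms are known to create spikes when the signal grows (Guionnet et al., 2023; Moniri and Hassani, 2024). Hu et al. (2025) study spurious factors of a different origin, namely heavy-tailed noise in sample covariance matrices.

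This paper makes two contributions. First, we determine how far the phase transition of the ordinary Spearman matrix extends, and what replaces it for regularly varying factors (Theorems 2.1 and 2.2). Second, we restore the transition for arbitrary distributions by modifying the matrix, and we obtain a consistent estimator (Theorems 2.4 and 2.6). The factors may be serially dependent, and the errors may be skewed or discrete.

We write $\lambda_k$ and $s_k$ for the $k$-th largest eigenvalue and singular value. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $L^2(\mathbb R)$ norm is $\|\cdot\|_2$. Positive constants $C$ and $c_0$ may change between occurrences.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. Section 5 contains the proofs.

## 2 Main results

### 2.1 Spearman correlation matrix

Let $Y$ be an $m\times q$ matrix without ties, and let $r_{ij}$ be the rank of $y_{ij}$ within its column. Define $R=R(Y)$ by

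$$R_{ij}=\frac{\sqrt{12}}{m^{3/2}}\Big(r_{ij}-\frac{m+1}2\Big)=\frac{\sqrt{12}}{m^{3/2}}\sum_{\ell=1}^m\tfrac12\operatorname{sign}(y_{ij}-y_{\ell j}).\tag{2}$$

The Spearman correlation matrix of $Y$ is $\frac{m^2}{m^2-1}R^\top R$. For the full sample from (1), we denote it by $\rho_n$.

### 2.2 Phase transition theory

Let $b_j^\top$ be row $j$ of $B$, let $\Psi=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, and put $\beta_j=\sqrt p\,b_j/\sigma_j$.

**Assumption 1.** $K$ is fixed and $p/n\to c\in(0,\infty)$.

**Assumption 2.** The sequence $f_1,f_2,\dots$ is stationary and ergodic, and the law of $f=f_1$ is not carried by an affine hyperplane. The $e_{ij}$ are i.i.d. copies of a fixed random variable $e$, independent of the factors.

**Assumption 3.** $\max_j\|b_j\|=O(p^{-1/2})$, and $B^\top\Psi^{-2}B$ tends to a positive definite matrix $Q$.

**Assumption 4.** The $\sigma_j$ are bounded away from zero and infinity.

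Assumption 2 replaces the i.i.d. scale-mixture assumption of QLY. The others are their design conditions, with the convergence to $Q$ in place of $B^\top B=I_K$.

We now define the signal strengths. With $\chi$ the characteristic function of $e$, put

$$\kappa=\frac{\sqrt{12}}{2\pi}\int|\chi(t)|^2\,dt\in(0,\infty].$$

This is finite exactly when $e$ has a density $g\in L^2$. In that case $\kappa=\sqrt{12}\|g\|_2^2$, the constant in the efficiency of the Wilcoxon test (Hodges and Lehmann, 1956).

Let $d$ be the codimension of the subspace

$$\mathcal F=\{v\in\mathbb R^K:\mathbb E(v^\top Q^{1/2}f)^2<\infty\}.$$

Set $\vartheta_1=\dots=\vartheta_d=\infty$. Let $\vartheta_{d+1}\ge\dots\ge\vartheta_K>0$ be the eigenvalues of the quadratic form $v\mapsto\operatorname{Var}(v^\top Q^{1/2}f)$ on $\mathcal F$. Define

$$\theta_k=\kappa^2\vartheta_k\quad(k\le K),\qquad\theta_k=0\quad(k>K).$$

For factors of finite variance, $\theta_k=\kappa^2\lambda_k(Q\operatorname{Cov}f)$ when $k\le K$. Finally, let

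$$\phi_c(\theta)=\begin{cases}(1+\sqrt c)^2,&0\le\theta\le\sqrt c,\\(1+\theta)(1+c/\theta),&\sqrt c<\theta\le\infty.\end{cases}$$

We call the loadings *rich* if the empirical law of the $\beta_j$ converges to a law whose support contains a neighbourhood of the origin.

**Theorem 2.1 (Range of the phase transition).** *Let Assumptions 1–4 hold, and let $e$ have a density $g\in L^2$. Consider the assertion*

$$\lambda_k(\rho_n)\to\phi_c(\theta_k)\quad\text{for every fixed }k\ge1.\tag{3}$$

*(a) If $\mathbb E\|f\|^2<\infty$, then (3) holds almost surely.*

*(b) Suppose $\|g(\cdot+u)-g\|_2\le C|u|^s$ for some $s>0$. If $t^2\mathbb P(\|f\|>t)\to0$ as $t\to\infty$, then (3) holds in probability.*

*(c) Suppose the factors are i.i.d. and the loadings are rich. If $\limsup_{t\to\infty}t^2\mathbb P(\|f\|>t)>0$, then $\limsup_n\mathbb P(\lambda_{d+1}(\rho_n)>A)>0$ for every $A$. Since $\theta_{d+1}<\infty$, (3) fails.*

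Every density of bounded variation meets the smoothness condition in (b). Student $t(2)$ and Cauchy factors both violate the tail condition.

The failure can be described exactly when $f$ is regularly varying with index $\alpha$. This means that $\mathbb P(f/t\in\cdot)/\mathbb P(\|f\|>t)$ converges weakly, outside each ball around the origin, to a measure $\Lambda$ with $\Lambda(r\,\cdot)=r^{-\alpha}\Lambda$. Put $h(t)=\mathbb P(e'-e\le t)-\frac12$, where $e'$ is an independent copy of $e$.

**Theorem 2.2 (Spurious spikes).** *Let Assumptions 1–4 hold, and let $e$ have a density in $L^2$. Suppose the factors are i.i.d. and regularly varying with index $\alpha\in(0,2)$, and the empirical law of the $\beta_j$ converges to $\nu$. Then, for every fixed $k$,*

$$\frac{\lambda_k(\rho_n)}{p\,\mathbb P(\|f\|>\sqrt p)}\to\mu_k\quad\text{in probability}.$$

*Here $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues, completed by zeros, of the operator on $L^2(\nu)$ with kernel*

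$$\mathcal K(\beta,\beta')=12\int h(\beta^\top z)\,h(\beta'^\top z)\,\Lambda(dz).$$

*If the loadings are rich, every $\mu_k$ is positive, so every $\lambda_k(\rho_n)$ diverges in probability.*

A result for all distributions therefore requires a different matrix.

**Definition 2.3 (Trimmed Spearman matrix).** All randomization below is independent of the data.

1. Draw a uniformly random set $J\subset[p]$ of size $\lceil p/\log p\rceil$. Compute
$$D_{i\ell}=\frac1{|J|}\sum_{j\in J}\Big[1-\exp\{-(y_{ij}-y_{\ell j})^2/2\}\Big],\qquad T_i=\operatorname*{median}_{\ell\ne i}D_{i\ell}.$$
2. With $\tau=p^{-1/2}\log^2p$, keep the rows in $S=\{i:T_i\le\min_\ell T_\ell+\tau\}$.
3. Draw independent standard normal variables $\eta_{ij}$. Let $\tilde\rho_n$ be the Spearman matrix of $(y_{ij}+\eta_{ij}/\log p)_{i\in S,\,j\notin J}$.

We write $m=|S|$ and $q=p-|J|$.

Pruning by pairwise distances is familiar in robust estimation (Diakonikolas et al., 2019). Our Fourier analysis of $D_{i\ell}$ follows that of energy statistics (Székely and Rizzo, 2013). The next theorem is the main result.

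**Theorem 2.4 (Phase transition for arbitrary distributions).** *Under Assumptions 1–4, almost surely $m/n\to1$ and*

$$\lambda_k(\tilde\rho_n)\to\phi_c(\theta_k)\quad\text{for every fixed }k\ge1.$$

**Remark 2.5.** The construction uses a gap between two scales. The statistics $T_i$ reveal every row with $\|f_i\|\gg p^{1/4}\log p$. The added noise makes $h$ smooth, and $h$ is odd even for skewed errors. Once the remaining rows are ranked afresh, the first nonlinear term is therefore cubic. Up to logarithms, it is negligible while $\|f_i\|\ll p^{1/3}$. The limits agree with those in Theorem 2.1, so trimming loses no signal asymptotically.

### 2.3 Estimation of the number of factors

Following QLY, we call a factor significant if it produces an outlying eigenvalue. The number of such factors is $K_0=\#\{k:\theta_k>\sqrt c\}$. We estimate it by

$$\widehat K=\#\big\{k:\lambda_k(\tilde\rho_n)>(1+\sqrt{q/m})^2+n^{-1/9}\big\}.$$

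This requires no upper bound on $K$, and it allows $K_0=0$.

**Theorem 2.6 (Consistency).** *Under Assumptions 1–4, almost surely for all large $n$,*

$$K_0\le\widehat K\le\#\{k:\theta_k\ge\sqrt c\}\le K.$$

*In particular, $\widehat K\to K_0$ almost surely if no $\theta_k$ equals $\sqrt c$.*

## 3 Examples

**Example 3.1 (Scale mixtures of normals).** Let $f$ and $e$ be standard normal variables multiplied by independent scales $\sqrt{w_f}$ and $\sqrt{w_e}$. For independent copies $w_1,w_2$ of $w_e$, we get $\theta_k=\gamma\lambda_k(Q)$ for $k\le K$, where

$$\gamma=\frac6\pi\,\mathbb Ew_f\,\big\{\mathbb E(w_1+w_2)^{-1/2}\big\}^2.$$

This is the constant of QLY. It is finite exactly when $\mathbb E\|f\|^2<\infty$ and $g\in L^2$. Theorem 2.1(a) then gives their phase transition, with population spikes $1+\theta_k$. If $\gamma=\infty$, Theorem 2.6 gives $\widehat K\to K$.

**Example 3.2 (Inconsistency of the ratio estimator).** Write $\lambda_k=\lambda_k(\rho_n)$. The estimator $\widehat K_{\rm SR}$ of QLY maximizes $U_{k+1}/U_k$ over $1\le k\le K_{\max}$, where

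$$U_k=\frac1{p-k}\sum_{\ell>k}(\lambda_k-\lambda_\ell)^{-2}\in\big[\lambda_k^{-2},\,(\lambda_k-\lambda_{k+1})^{-2}\big].$$

Take $K=1$, i.i.d. standard Cauchy factors, standard normal errors and $\Psi=I_p$. Let $B$ be the unit vector proportional to $(1,2,1,2,\dots)^\top$. All four assumptions of QLY hold.

Here $\nu$ has two atoms, $\beta$ and $2\beta$. The functions $h(\beta z)$ and $h(2\beta z)$ have equal nonzero limits at infinity and different slopes at zero, so they are linearly independent. Hence $\mu_2>0=\mu_3$, and Theorem 2.2 gives

$$\frac{U_2}{U_1}\le\frac{\lambda_1^2}{(\lambda_2-\lambda_3)^2}=O_P(1),\qquad\frac{U_3}{U_2}\ge\frac{(\lambda_2-\lambda_3)^2}{\lambda_3^2}\xrightarrow{P}\infty.$$

Thus $\mathbb P(\widehat K_{\rm SR}\ge2)\to1$ whenever $K_{\max}\ge2$. The consistency theorem of QLY therefore needs an additional hypothesis. In the same model, $\widehat K\to1$ almost surely.

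## 4 Discussions

Ranking protects against heavy-tailed errors, but it turns very large factor values into nonlinear functions of the loadings. These functions appear as extra factors. Removing a vanishing fraction of the observations eliminates them.

Several limitations remain. Theorem 2.6 does not decide factors exactly at the threshold. The errors must be independent, so strong loadings and jointly elliptical models both lie outside our assumptions. The trimming is randomized and uses the raw observations as well as their ranks. Finally, the tuning sequences were chosen for the asymptotic proofs, and their finite-sample performance has not been tested.

## 5 Proofs of the theorems

### 5.1 Some technical lemmas

Fix a set of $m\ge n/2$ rows and a set of $q\ge p/2$ columns. Put $z_i=f_i/\sqrt p$ and $X=(x_{ij})=(\beta_j^\top z_i)$. In Lemmas 5.1 and 5.2 the $f_i$ are deterministic.

Let $E=(e_{ij})$ have independent entries, those in column $j$ having density $g_j\in L^2$ and distribution function $G_j$. Define $h_j$ and $\kappa_j$ from $g_j$ as in Section 2, and put

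$$\omega(t)=\max_j\sup_{|u|\le t}\|g_j(\cdot+u)-g_j\|_2^2.$$

With $H=I_m-m^{-1}\mathbf 1\mathbf 1^\top$, let

$$R=R(X+E),\quad M=\mathbb ER,\quad L=m^{-1/2}HX\operatorname{diag}(\kappa_j),\quad W_{ij}=\sqrt{12/m}\,\{G_j(e_{ij})-\tfrac12\}.$$

The entries of $W$ are i.i.d., centred and uniform, with variance $1/m$. By (2),

$$M_{ij}=\sqrt{12}\,m^{-3/2}\sum_\ell h_j(x_{ij}-x_{\ell j}).\tag{4}$$

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-D})$ for every $D$, uniformly in $m$, $q$, the $f_i$ and the $g_j$.

**Lemma 5.1 (Linearization of ranks).** *Let $\varepsilon=\min\{1,\max_j\|g_j\|_2(2\max_{i,j}|x_{ij}|)^{1/2}\}$. Then w.h.p.*

$$\|R-M-HW\|\le C\varepsilon+Cn^{-1/2}\log^2n,\qquad\|W\|+\|R-M\|\le C.\tag{5}$$

*Moreover,*

$$\|M-L\|_F^2\le\frac Cm\sum_i\|f_i\|^2\,\omega(C\|z_i\|)^2.\tag{6}$$

*Proof.* Like QLY we use Hoeffding's decomposition, but with the factors held fixed. Drop the column index and put

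$$u_i=G(e_i)-\tfrac12,\qquad a_{i\ell}=G(e_i+x_i-x_\ell)-G(e_i)-h(x_i-x_\ell).$$

Then

$$\tfrac12\operatorname{sign}(x_i+e_i-x_\ell-e_\ell)=h(x_i-x_\ell)+u_i-u_\ell+a_{i\ell}-a_{\ell i}+\gamma_{i\ell}.$$

Here $\gamma_{i\ell}=-\gamma_{\ell i}$ is bounded by 2 and has conditional mean zero given either $e_i$ or $e_\ell$. The increment of $G$ in $a_{i\ell}$ has constant sign and mean $h(x_i-x_\ell)$. By Cauchy–Schwarz its size is at most $\varepsilon$. So $a_{i\ell}$ is centred and $|a_{i\ell}|\le\varepsilon$.

Consequently

$$R-M-HW=\sqrt{12/m}\,(Z_1-Z_2+Z_3),$$

where the entries of $Z_1,Z_2,Z_3$ are the averages over $\ell$ of $a_{i\ell}$, $a_{\ell i}$ and $\gamma_{i\ell}$, respectively.

The entries of $Z_1$ are independent, centred and bounded by $\varepsilon$. Hence $\|Z_1\|\le C\varepsilon\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). The same theorem gives $\|W\|\le C$.

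By Hoeffding's inequality, each entry of $Z_2$ has sub-Gaussian norm at most $C\varepsilon/\sqrt m$. The squared column lengths are independent, and by the triangle inequality they have sub-exponential norm at most $C\varepsilon^2$. Bernstein's inequality gives $\|Z_2\|_F^2\le C\varepsilon^2n$ w.h.p.

Let $\xi_j$ be the columns of $Z_3$, which are independent. Conditioning on $e_{ij}$ shows that entry $(i,j)$ has sub-Gaussian norm at most $C/\sqrt m$. Thus $\max_j\|\xi_j\|^2\le\log^2n$ w.h.p. The $\gamma_{i\ell}$ with $i<\ell$ are uncorrelated, so for a unit vector $v$,

$$\mathbb E(v^\top\xi_j)^2\le4m^{-2}\sum_{i<\ell}(v_i-v_\ell)^2\le4/m.$$

We now use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $A$, whose mean has norm at most $\mu$. For $t\ge\mu$, its norm exceeds $t$ with probability at most $m(3\mu/t)^{t/A}$.

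Apply this to $\xi_j\xi_j^\top1\{\|\xi_j\|^2\le\log^2n\}$, with $\mu=4q/m$ and $t=\log^4n$. We get $\|Z_3\|\le\log^2n$ w.h.p., which proves (5).

For (6), observe that

$$h_j'(t)=\int g_j(u)g_j(u+t)\,du=\|g_j\|_2^2-\tfrac12\|g_j(\cdot+t)-g_j\|_2^2.\tag{7}$$

Hence $|\sqrt{12}\,h_j(t)-\kappa_jt|\le\sqrt3\,|t|\,\omega(|t|)$. By (4) and Jensen's inequality,

$$\|M-L\|_F^2\le3m^{-2}\sum_{i,\ell,j}(x_{ij}-x_{\ell j})^2\,\omega(|x_{ij}-x_{\ell j}|)^2.$$

Since $|x_{ij}-x_{\ell j}|\le C\max(\|z_i\|,\|z_\ell\|)$, (6) follows. ∎

The next lemma uses the finite-rank reduction of Benaych-Georges and Nadakuditi (2012). We need a rate that is uniform in the sizes of the larger spikes.

**Lemma 5.2.** *Fix $k$ and $A$. If $s_k(L)\le A$, then w.h.p.*

$$|s_k(HW+L)^2-\phi_{q/m}(s_k(L)^2)|\le2m^{-1/5}.$$

*Proof.* Put $y=q/m$ and $\lambda_+=(1+\sqrt y)^2$. We use two known facts.

(F1) For fixed $k$, $|s_k(W)^2-\lambda_+|\le m^{-1/2}$ w.h.p. This follows from eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10).

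(F2) Let $x>0$ be deterministic with $\lambda_++m^{-1/4}\le x^2\le C$, and let $\theta>\sqrt y$ solve $\phi_y(\theta)=x^2$. Put

$$\mathcal G=\begin{pmatrix}xI_m&-W\\-W^\top&xI_q\end{pmatrix}^{-1},\qquad\Pi=\begin{pmatrix}\frac{x}{1+\theta}I_m&0\\0&\frac{1+\theta}{x\theta}I_q\end{pmatrix}.$$

For deterministic unit vectors $v,w$, we have $|v^\top(\mathcal G-\Pi)w|\le m^{-1/3}$ w.h.p. This is the local law outside the spectrum (Knowles and Yin, 2017, Theorem 3.7) for identity covariance, with the two blocks rescaled. Their Stieltjes transform equals $-1/(1+\theta)$ at $x^2$.

We first prove the estimate for $W+L$, where $L$ is any deterministic matrix of rank $r\le K+1$. Take a compact singular value decomposition $L=V_1\Sigma V_2^\top$, and set

$$V=\operatorname{diag}(V_1,V_2),\qquad\mathcal D=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix},\qquad\Gamma=V^\top\mathcal GV,\qquad\Gamma_0=V^\top\Pi V.$$

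By (F1), $\mathcal G$ is positive definite. Apply Sylvester's law of inertia to $V\mathcal DV^\top-\mathcal G^{-1}$. It shows that $W+L$ has as many singular values above $x$ as $\Gamma^{1/2}\mathcal D\Gamma^{1/2}$ has eigenvalues above 1.

We have $\Gamma_0^{1/2}\mathcal D\Gamma_0^{1/2}=\theta^{-1/2}\mathcal D$, and (F2) gives $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}=I+O(m^{-1/3})$. By Ostrowski's theorem on congruences, the positive eigenvalues of $\Gamma^{1/2}\mathcal D\Gamma^{1/2}$ are

$$\theta^{-1/2}s_\ell(L)\{1+O(m^{-1/3})\},\qquad\ell\le r.\tag{8}$$

Let $\lambda=\phi_y(s_k(L)^2)$ and $\delta=m^{-1/5}$. The function $\phi_y$ is nondecreasing and 1-Lipschitz.

- Taking $x^2=\lambda+\delta$ gives $\theta\ge s_k(L)^2+\delta$. Then (8) yields $s_k(W+L)^2\le\lambda+\delta$.
- If $\lambda-\delta\ge\lambda_++m^{-1/4}$, taking $x^2=\lambda-\delta$ gives $\theta\le s_k(L)^2-\delta$. Then (8) yields $s_k(W+L)^2>\lambda-\delta$.
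- Otherwise, interlacing and (F1) give $s_k(W+L)^2\ge s_{k+r}(W)^2\ge\lambda-2\delta$.

Now return to our $L$, which satisfies $HL=L$. The upper bound follows from $s_k(HW+L)\le s_k(W+L)$. For the lower bound, take a unit vector $v\in\ker L$ and put $L'=L+s_1(L)m^{-1/2}\mathbf 1v^\top$. Then $s_{k+1}(L')=s_k(L)$. The difference between $W+L'$ and $HW+L$ has rank at most one, so $s_k(HW+L)\ge s_{k+1}(W+L')$. Apply the preceding estimate to $L'$. ∎

**Lemma 5.3.** *Almost surely, the following holds simultaneously for all sequences of row sets, column sets and constants $\kappa_j$. If $m/n\to1$, $q/p\to1$, and both $\min_j\kappa_j$ and $\max_j\kappa_j$ tend to $\kappa$, then $s_k(L)^2\to\theta_k$ for every $k$.*

*Proof.* Since $\operatorname{rank}L\le K$, we may take $k\le K$. Let $F$ have the retained $f_i^\top$ as rows. Then

$$LL^\top=m^{-1}HF\Big(p^{-1}\sum_j\kappa_j^2\beta_j\beta_j^\top\Big)F^\top H.$$

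The $\beta_j$ are bounded, so the inner matrix lies between $(1-o(1))\min_j\kappa_j^2\,Q$ and $(1+o(1))\max_j\kappa_j^2\,Q$. It suffices to show that $\lambda_k(C_n)\to\vartheta_k$, where $C_n$ is the sample covariance of the retained $Q^{1/2}f_i$. We have

$$v^\top C_nv=\frac1{2m^2}\sum_{i,\ell}\{v^\top Q^{1/2}(f_i-f_\ell)\}^2.\tag{9}$$

By the ergodic theorem, almost surely the empirical law of the full sample converges weakly, and its covariance converges on $\mathcal F$. Work on this event.

By (9), $C_n$ is at most $(n/m)^2$ times the full sample covariance. Restricting to $\mathcal F$ and interlacing gives $\limsup\lambda_k(C_n)\le\vartheta_k$ for $k>d$.

The empirical law of the retained sample has the same weak limit as that of the full sample. Truncating the summands in (9) therefore shows that

$$\liminf v_n^\top C_nv_n\ge\operatorname{Var}(v^\top Q^{1/2}f)\in[0,\infty]\quad\text{whenever }v_n\to v.$$

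Suppose $\lambda_k(C_n)\to\lambda<\infty$ along a subsequence. Along a further subsequence, the span of eigenvectors $k,\dots,K$ converges to a subspace of dimension $K-k+1$. All its unit vectors have variance at most $\lambda$. It thus lies in $\mathcal F$, which forces $k>d$, and the min–max principle gives $\vartheta_k\le\lambda$. ∎

**Lemma 5.4 (Trimming).** *Almost surely, for all large $n$,*

$$\{i:\|f_i\|\le p^{1/4}\}\subset S\subset\{i:\|f_i\|\le Cp^{1/4}\log p\}.$$

*In particular, $m/n\to1$.*

*Proof.* Let $\varphi$ be the standard normal density. For $i\ne\ell$, the conditional mean of $D_{i\ell}$ given the factors is $D_0+\Delta(f_i-f_\ell)$. Here $D_0$ does not depend on $i$ or $\ell$, and

$$\Delta(v)=\frac1p\sum_j\int|\chi(\sigma_jt)|^2\{1-\cos(t\,b_j^\top v)\}\varphi(t)\,dt.$$

On a fixed interval $[-t_0,t_0]$ we have $|\chi(\sigma_jt)|^2\ge1/2$ for all $j$. Also $\int_{-t_0}^{t_0}(1-\cos tx)\,dt\ge c_0\min(1,x^2)$. So the $j$-th integral is comparable to $\min\{1,(b_j^\top v)^2\}$. Now $(b_j^\top v)^2\le C\|v\|^2/p$, and $\sum_j(b_j^\top v)^2$ is comparable to $\|v\|^2$. Therefore

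$$c_0\min(1,\|v\|^2/p)\le\Delta(v)\le C\|v\|^2/p.$$

Apply Hoeffding's (1963) inequality first to the sampling of $J$ given the data, and then to the errors given the factors. Since $|J|\tau^2\ge\log^3p$, almost surely for large $n$ every $D_{i\ell}$ is within $\tau/4$ of its conditional mean.

Choose $A$ with $\mathbb P(\|f\|\le A)>3/4$. Eventually more than two thirds of the indices satisfy $\|f_\ell\|\le A$. The median $T_i$ lies between the extremes of $D_{i\ell}$ over these indices. Hence

$$c_0\min\{1,(\|f_i\|-A)_+^2/p\}-\tau/4\le T_i-D_0\le C(\|f_i\|+A)^2/p+\tau/4.$$

Thus $\min_\ell T_\ell-D_0\in[-\tau/4,\tau/2]$. A row with $\|f_i\|\le p^{1/4}$ has $T_i-D_0\le\tau/2$ and is kept. A kept row has $T_i-D_0\le3\tau/2$, which gives $\|f_i\|\le C\sqrt{p\tau}$. The last assertion follows from the ergodic theorem. ∎

Below we apply Lemmas 5.1 and 5.2 conditionally. Their failure probabilities are uniform and summable, so their conclusions hold almost surely for large $n$, for all integers $k$ and $A$. Under the conditions of Lemma 5.3, it follows that

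$$s_k(HW+L)^2\to\phi_c(\theta_k)\quad\text{almost surely}.\tag{10}$$

When $\theta_k=\infty$, this uses $s_k(HW+L)\ge s_k(L)-\|W\|$.

### 5.2 Proof of Theorem 2.1

Dividing column $j$ by $\sigma_j$ preserves ranks. Given the factors, we are therefore in the setting of Section 5.1, with $m=n$, $q=p$ and $g_j=g$. The function $\omega$ is bounded and $\omega(0+)=0$. By (10), Lemma 5.1 and Weyl's inequality, (a) and (b) follow once $\max_i\|z_i\|$ and $\|M-L\|_F$ tend to zero.

*(a)* The Borel–Cantelli lemma gives $\max_i\|z_i\|\to0$ almost surely. Since $n^{-1}\sum_i\|f_i\|^2$ converges, the right side of (6) also tends to zero.

*(b)* Put $r=2+4s$. By (6), $\|M-L\|_F^2\le C\sum_i\|z_i\|^r$. Dominated convergence gives

$$n\,\mathbb E\min(1,\|z_1\|^r)=r\int_0^1u^{r-3}\,nu^2\,\mathbb P(\|f\|>u\sqrt p)\,du\to0.$$

So $\sum_i\|z_i\|^r\to0$ in probability, which gives both requirements.

*(c)* Define $v(z)=p^{-1/2}(h(\beta_j^\top z))_{j\le p}$. Then $v(0)=0$, $\|v(z)\|\le\frac12$, and $\|v(z)-v(z')\|\le C\min(1,\|z-z'\|)$. By (4), row $i$ of $M$ is $\sqrt{12p/n}\,w_i^\top$, where $w_i=n^{-1}\sum_\ell v(z_i-z_\ell)$. Moreover,

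$$\max_i\|w_i-v(z_i)\|\le C\zeta_n,\qquad\zeta_n=\frac1n\sum_\ell\min(1,\|z_\ell\|)\to0\quad\text{a.s.}\tag{11}$$

Let $\mathcal L_n$ be the column space of $\Psi^{-1}B$. We will find $d$ directions in $\mathcal L_n$, and one orthogonal to it, on whose span $M$ is large.

*Directions in $\mathcal L_n$.* Write $M_{ij}=\sqrt{12/n}\,\bar h_j(x_{ij})$, with $\bar h_j(x)=n^{-1}\sum_\ell h(x-x_{\ell j})$. By (7),

$$\zeta_n':=\max_j\sup_{|x|\le p^{-1/4}}|\bar h_j'(x)-h'(0)|\le\frac1n\sum_\ell\omega(p^{-1/4}+C\|z_\ell\|)\to0\quad\text{a.s.}$$

Let $A_n=\min\{\log n,(\zeta_n')^{-1/2}\}$ and $I=\{i:\|f_i\|\le A_n\}$, so that $|I|/n\to1$. Restrict $M$ and $\kappa n^{-1/2}X$ to the rows in $I$ and centre their columns. Call the results $M_I$ and $L_I$. Centring removes the terms $\bar h_j(0)$, so

$$\|M_I-L_I\|_F\le C\zeta_n'A_n\to0.$$

If $d\ge1$, Lemma 5.3 gives $s_d(L_I)\to\infty$. Let $\mathcal V_n\subset\mathcal L_n$ be the span of the first $d$ right singular vectors of $L_I$.

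*An orthogonal direction.* Summing over dyadic shells shows that $\limsup_tt^2\mathbb P(t<\|f\|\le2t)>0$. Hence $\limsup_nn\mathbb P(\frac12\le\|z_1\|\le3)>0$. By compactness, there is $z^*\ne0$ such that $\limsup_nn\mathbb P(z_1\in\mathcal U)>0$ for every ball $\mathcal U$ centred at $z^*$.

Let $\nu$ be the limiting law of the $\beta_j$. Then

$$\operatorname{dist}(v(z^*),\mathcal L_n)^2\to\min_{a\in\mathbb R^K}\int\{h(\beta^\top z^*)-\beta^\top a\}^2\,\nu(d\beta)=:9\delta^2.$$

If $\delta=0$, richness makes $h$ linear near zero. By (7), $g$ would then be invariant under small translations, which is impossible for a density. So $0<\delta\le1/6$.

Let $\xi$ be the unit vector along the component of $v(z^*)$ orthogonal to $\mathcal L_n$. Fix $\mathcal U$ so small that $\|v(z)-v(z^*)\|\le\delta$ on $\mathcal U$. By (11), eventually $\xi^\top w_i\ge\delta$ whenever $z_i\in\mathcal U$.

*Conclusion.* Fix $N$. The number of $z_i$ in $\mathcal U$ is binomial. So, along a subsequence, it is at least $N$ with probability bounded away from zero. On this event, take a unit vector $u=a+t\xi$ with $a\in\mathcal V_n$.

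If $\|a\|>\delta$, then $L_I\xi=0$ gives

$$\|Mu\|\ge\|M_Iu\|\ge\delta s_d(L_I)-o(1)\to\infty.$$

If $\|a\|\le\delta$, then $|w_i^\top u|\ge|t|\delta-\delta/2\ge\delta/3$ for at least $N$ rows. In that case $\|Mu\|^2\ge cN\delta^2$ for large $n$.

Thus $s_{d+1}(M)^2\ge cN\delta^2$. Since $N$ is arbitrary and $\|R-M\|\le C$ w.h.p., (c) follows. ∎

### 5.3 Proof of Theorem 2.2

Put $a_n=\mathbb P(\|f\|>\sqrt p)=p^{-\alpha/2+o(1)}$. Since $pa_n\to\infty$, (5) lets us replace $R$ by $M$. In the notation of (11),

$$\frac{M^\top M}{pa_n}=\frac{12}{na_n}\sum_iw_iw_i^\top.$$

Choose $r$ with $\alpha/2<r<\min(\alpha,1)$. Then $\mathbb E\zeta_n\le p^{-r/2}\mathbb E\|f\|^r=o(\sqrt{a_n})$. Replacing each $w_i$ by $v(z_i)$ thus changes the square roots of the eigenvalues by at most $C\zeta_n/\sqrt{a_n}=o_P(1)$.

By Karamata's theorem, for every $\delta>0$,

$$a_n^{-1}\mathbb E\min(\delta^2,\|z_1\|^2)\to\frac{2\delta^{2-\alpha}}{2-\alpha}.\tag{12}$$

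In particular, $\mathbb E\|v(z_1)\|^4\le Ca_n$. By independence, the expected squared Frobenius distance of $12(na_n)^{-1}\sum_iv(z_i)v(z_i)^\top$ from its mean is at most $C/(na_n)\to0$. That mean is $(p^{-1}\mathcal K_n(\beta_j,\beta_{j'}))_{j,j'}$, where

$$\mathcal K_n(\beta,\beta')=12a_n^{-1}\mathbb E\,h(\beta^\top z_1)h(\beta'^\top z_1).$$

For bounded $\beta,\beta'$, the integrand is at most $C\min(1,\|z_1\|^2)$ in absolute value. Use (12) near the origin and weak convergence away from it. This shows that the $\mathcal K_n$ are uniformly bounded on bounded sets, and that $\mathcal K_n(\beta_n,\beta_n')\to\mathcal K(\beta,\beta')$ whenever $(\beta_n,\beta_n')\to(\beta,\beta')$.

By Skorokhod's theorem, realize the empirical laws of the $\beta_j$ by functions $\beta^{(n)}$ on $[0,1]$ that converge almost everywhere. The kernels $\mathcal K_n(\beta^{(n)}(u),\beta^{(n)}(u'))$ then converge in $L^2([0,1]^2)$. Their nonzero eigenvalues are those of the mean matrices, so the $k$-th of these converges to $\mu_k$.

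Finally, let the loadings be rich, and suppose the operator has a finite-dimensional range $\mathcal H$. Write $h_z(\beta)=h(\beta^\top z)$. For $u\perp\mathcal H$ we have $\int\langle u,h_z\rangle^2\Lambda(dz)=0$. By continuity, $h_z\in\mathcal H$ for all $z$ in the support of $\Lambda$.

This support contains a ray $\{rz:r>0\}$. The span of the $h_{rz}$ is then finite-dimensional, hence closed in $L^2(\nu)$, and it consists of continuous functions. Letting $r\to\infty$ shows that it contains $\frac12\operatorname{sign}(\beta^\top z)$. By richness, no continuous function agrees with this one $\nu$-almost everywhere. This contradiction shows that every $\mu_k$ is positive. ∎

### 5.4 Proofs of Theorems 2.4 and 2.6

Condition on the factors, on $J$, and on the errors in the columns of $J$. This fixes $S$ and leaves the law of the remaining errors unchanged. After dividing column $j$ by $\sigma_j$, Section 5.1 applies on the event $m\ge n/2$. The density $g_j$ is now that of $e+\eta/(\sigma_j\log p)$, with $\eta$ standard normal.

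By Plancherel's identity,

$$\kappa_j=\frac{\sqrt{12}}{2\pi}\int|\chi(t)|^2\exp\{-t^2/(\sigma_j\log p)^2\}\,dt.$$

Assumption 4 and monotone convergence show that $\min_j\kappa_j$ and $\max_j\kappa_j$ tend to $\kappa$. Lemmas 5.3 and 5.4 then give $s_k(L)^2\to\theta_k$, and (10) holds.

Since $|\chi|\le1$, Plancherel's identity also gives

$$\|g_j\|_2^2\le C\log p,\qquad\omega(t)\le t^2\max_j\|g_j'\|_2^2\le Ct^2\log^3p.$$

By Lemma 5.4, $\max_{i\in S}\|z_i\|\le Cp^{-1/4}\log p$. In Lemma 5.1 we therefore have

$$\varepsilon\le Cp^{-1/8}\log p,\qquad\|M-L\|_F^2\le Cp^{-1/2}\log^{12}p.$$

Thus $\|R-HW-L\|=O(p^{-1/8}\log p)$ almost surely. Together with (10) and Weyl's inequality, this proves Theorem 2.4.

If $\theta_k>\sqrt c$, then $\phi_c(\theta_k)>(1+\sqrt c)^2$. The threshold defining $\widehat K$ tends to $(1+\sqrt c)^2$, so eventually $\widehat K\ge K_0$.

Now let $k$ be the first index with $\theta_k<\sqrt c$. Eventually $s_k(L)^2<\sqrt{q/m}$. Lemma 5.2 and the bound on $\|R-HW-L\|$ then give

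$$\lambda_k(\tilde\rho_n)=(1+\sqrt{q/m})^2+O(p^{-1/8}\log p)\quad\text{almost surely}.$$

The error is $o(n^{-1/9})$, so eventually $\widehat K\le k-1$. This proves Theorem 2.6. ∎
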